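\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\operatorname{Law}}

\begin{document}
\begin{center}
{\Large\textbf{On High-Dimensional Filtering of Lipschitz Models with
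Additive Gaussian Noise: Quasi-Polynomial Ensemble Sizes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how many simulated trajectories are needed to approximate a
nonlinear filter in dimension $d$ when the dynamics are available only as a
simulator. Importance weights typically require a number exponential in $d$.
Suppose that the dynamics and the observation map are Lipschitz, that all
noises are additive and Gaussian, and that the initial law is a Lipschitz
image of a Gaussian, with constants independent of $d$. Suppose also that the
horizon $n$ is fixed or that the dynamics contract. We prove that
$\exp\{\cO(\log^4(2nd/\delta))\}$ independent trajectories suffice to filter
any given bounded observable with mean squared error $\delta^2$, on average
over data from the model. For discrete-time signals with nondegenerate
isotropic noise, the same number gives the whole filter to expected total
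variation error $\delta$. No spatial locality, sparsity or log-concavity is
assumed. We show that $\exp\{c\log^2d\}$ trajectories can be necessary, even
for Ornstein--Uhlenbeck dynamics. For contracting dynamics, an ensemble of size
polynomial in $d$ and independent of $n$ nearly matches the time-averaged
error, in the observed quantities, of the exact filter with slightly inflated
observation noise. These bounds count simulations only, and the fitting step
is not claimed to be efficient. The main tool is a dimension-free polynomial
approximation of Schr\"odinger bridge drifts.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many applications of filtering the state has a large dimension $d$, the
dynamics are given by a computer code, and the main expense is running that
code. The relevant cost is then the size $N$ of the ensemble. Particle filters
(PFs) are consistent as $N\to\infty$, but in standard examples their weights
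collapse unless $N$ grows exponentially with $d$ \cite{bengtsson,snyder}.
The known guarantees with a mild dependence on $d$ use additional structure.
Examples are linear Gaussian models for the ensemble Kalman filter
\cite{cheng}, weak and spatially local interactions for block PFs
\cite{rebeschini}, and product targets with computable densities for tempered
samplers \cite{beskos}.

Transport filters move the particles instead of duplicating them
\cite{reich,spantini,aljarrah}. Convergence of nonlinear transport filters to
their mean-field limits is studied in \cite{jorgensen}. Zhao and Jasra
\cite{zhao} recently proposed the entropic optimal transport filter (EOTF),
whose update is a Schr\"odinger bridge learned as in \cite{korotin}; see also
\cite{beh}. In their first experiment, on an Ornstein--Uhlenbeck model of
growing dimension, the particles of the EOTF remain distinct. However, the
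bridge is fitted to the weighted particles, and the effective sample size
falls to one just as for the PF. They observe that at this point both methods
have exhausted the current particles, and they suggest localization as a next
step. This raises a basic question. When the weights have collapsed, does the
ensemble lack information about the filter, or do the weights fail to use it?

Standard estimation theory does not settle this. The general bounds for a law
convolved with Gaussian noise have constants exponential in $d$
\cite{goldfeld}. For noisy images of a latent variable under an unknown map,
the available rates deteriorate with the latent dimension unless the map has
low-dimensional structure \cite{chae}. Quasi-polynomial bounds are known for
isotropic Gaussian mixtures whose centers lie in a moderate number of small
balls \cite{gatmiry}. Forecast laws are usually spread over exponentially many
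such balls.

This article answers the question for Lipschitz models with additive Gaussian
noise (Section~\ref{sec:hyp}). As in the complexity analysis of \cite{zhao},
we count simulations of the model and leave out the cost of fitting. All
errors are averaged over data generated by the model. There are three results.

First, the information is present. For a fixed horizon $n$, or for any horizon
if the dynamics contract,
\[
 N=\exp\{\cO(\log^4(2nd/\delta))\}
\]
trajectories determine the filter of a given bounded observable to accuracy
$\delta$. For discrete-time signals with nondegenerate isotropic noise, they
determine the entire filter in total variation (Theorem~\ref{thm:main}). Every
coordinate may interact with every other, the signal-to-noise ratio may be any
constant, and the filter may be multimodal. To our knowledge, no
subexponential bound was known in this generality. The result rests on a
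metric entropy bound for Gaussian-smoothed Lipschitz images of Gaussian
measures (Theorem~\ref{thm:cover}), which may be of separate interest.

Second, quasi-polynomial growth cannot be avoided. For the dynamics used in
the experiment of \cite{zhao}, started from an unknown strongly log-concave
law, every method needs $\exp\{c\log^2d\}$ independent trajectories to reach a
small constant total variation error (Theorem~\ref{thm:lower}).

Third, polynomial ensembles suffice for a weaker goal. For contracting
dynamics, one can approach the time-averaged error per coordinate, in the
observed quantities, of the exact filter with slightly inflated observation
noise. The ensemble size does not depend on the horizon
(Theorem~\ref{thm:poly}).

The proofs use several existing ideas. Polynomial approximation of a
generative drift, followed by Girsanov's theorem, is used for Gaussian
mixtures in \cite{gatmiry,chen}. Covering mixtures by moment matching is
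classical \cite{ghosal}. Polynomials with centered derivatives are combined
with a Poincar\'e inequality in \cite{kothari,li}, and Hermite expansions in
the observation noise are used to study polynomial estimators in
\cite{schramm}; see \cite{alghamdi} for the scalar channel. The two new steps
are a dimension-free bound on the distance from any posterior expectation to
the polynomials (Lemma~\ref{lem:key}), and the use of a noisy copy of the
driving noise to remove the restriction of that bound to weak signals.

Section~\ref{sec:setup} describes the models and the tools that we quote.
Section~\ref{sec:method} gives the algorithms and Section~\ref{sec:theory}
analyzes them. Three proofs are placed in Appendix~\ref{app:proofs}.

\section{Problem setup and preliminaries}\label{sec:setup}

\subsection{Partially observed signals and ensemble methods}

The signal takes values in $\R^d$, starts from $X_0\sim\mu_0$, and is either a
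diffusion or a noisy map:
\begin{align}
 \dd X_t&=a(X_t)\,\dd t+b\,\dd W_t, \tag{D}\label{eq:D}\\
 X_p&=f(X_{p-1})+\sigma\xi_p. \tag{M}\label{eq:M}
\end{align}
Here $b$ is a constant, possibly singular, $d\times d$ matrix, $W$ is a
Brownian motion, $\sigma>0$, and the $\xi_p$ are standard Gaussian. The
observations are
\[
 Y_p=H(X_p)+r\zeta_p\in\R^{d_y},\qquad p\geq1,
\]
with $d_y\leq d$, $r>0$ and standard Gaussian $\zeta_p$. The initial state and
all noises are independent. The predictor and the filter are
\[
 \rho_n=\law(X_n\mid Y_{1:n-1}),\qquad
 \eta_n=\law(X_n\mid Y_{1:n})=\Psi_n(\rho_n),
\]
where $\Psi_n(\mu)(\dd x)=G_n(x)\mu(\dd x)/\mu(G_n)$ and $G_n$ is the
likelihood of $Y_n$.

An \emph{ensemble} consists of $N$ independent copies $(X_p^i)_{p\geq0}$ of the
signal at integer times, independent of $(X,Y)$. An \emph{ensemble method} is
a measurable function of the ensemble, the observations and auxiliary random
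numbers. It may use $H$, $r$, $\sigma$ and the constants of
Section~\ref{sec:hyp}. It has no other knowledge of $a$, $b$, $f$ or $\mu_0$.
Expectations are over the ensemble, the auxiliary randomness and the
observations.

\subsection{Schr\"odinger bridges}\label{sec:bridge}

Let $B$ be a Brownian motion on a bounded time interval. Let $u$ be an
independent process with $\E\int\|u_t\|^2\dd t<\infty$, and put
\[
 \Xi_t=\int_0^tu_s\,\dd s+B_t,\qquad \beta_t=\E[u_t\mid \Xi_s,\ s\leq t].
\]
The law $\mathbf P$ of $\Xi$ is equivalent to Wiener measure, with density
$\exp\{\int\langle\beta_t,\dd\Xi_t\rangle-\frac12\int\|\beta_t\|^2\dd t\}$.
Let $\mathbf Q$ be a probability measure with a density of the same form and
an adapted drift $q$. We allow either a bounded $q$, or the drift of a second
process of the above type. Then
\begin{equation}\label{eq:girsanov}
 \KL(\mathbf P\Vert\mathbf Q)=\tfrac12\,\E_{\mathbf P}\int\|\beta_t-q_t\|^2\dd t;
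\end{equation}
see \cite[Chapter~7]{liptser} and \cite{weissman}.

If $u_t=U$ on $[0,1]$, then $\beta_t=\E[U\mid\Xi_t]$, and given $\Xi_1$ the
path is a Brownian bridge. Thus $\Xi$ is the Schr\"odinger bridge from
$\delta_0$ to the law of $U+B_1$ \cite{follmer}.

\subsection{Notation and standing conventions}

We write $\|\cdot\|$ for the Euclidean norm of a vector or of the entries of a
tensor, and $\|\cdot\|_s$ for $L^s$ norms. Lipschitz constants refer to
Euclidean norms. The standard Gaussian law on $\R^m$ is $\gamma_m$. The letter
$Z$ denotes a standard Gaussian vector independent of the variables introduced
before it. We set $\|P-Q\|_{\TV}=\sup_E|P(E)-Q(E)|$. For two joint laws of a
pair $(x,y)$, comparing each with $P(\dd y)Q(\dd x\mid y)$ gives
\begin{equation}\label{eq:cond}
 \int\|P(\cdot\mid y)-Q(\cdot\mid y)\|_{\TV}\,P(\dd y)\leq2\|P-Q\|_{\TV}.
\end{equation}

A random vector $U$ has \emph{Poincar\'e constant} $\lambda$ if
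$\V[v(U)]\leq\lambda\E\|\nabla v(U)\|^2$ for all $C^1$ functions $v$ with
$v(U)\in L^2$. Such a vector has all moments. If $\omega\sim\gamma_m$ and $F$
is $L$-Lipschitz, then $F(\omega)$ has Poincar\'e constant $L^2$, and
$\|F_i(\omega)-\E F_i(\omega)\|_s\leq CL\sqrt s$ for $s\geq2$; see \cite{bgl}.

Constants $c,C>0$ may change between occurrences. In statements that involve
no signal model they are universal. Otherwise they may depend on $r$, $\sigma$
and the constants $\Lambda,\vartheta$ of Section~\ref{sec:hyp}, but never on
$d$, $n$ or $\delta$.

\section{Method}\label{sec:method}

We describe a regression filter, which is cheap but needs weak observations,
and then a filter that applies at every noise level. Both use the synthetic
observations $Y^i_p=H(X^i_p)+r\zeta^i_p$, drawn with fresh noise. By
rescaling, we take observables $\varphi$ with values in $[0,1]$.

\subsection{Regression filter}\label{sec:regression}

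Fix $k\geq1$. Regress $\varphi(X_n^i)$ by least squares on the polynomials of
degree at most $k$ in $Y^i_{1:n}$. Evaluate the fit at the observed $Y_{1:n}$,
clip the value to $[0,1]$, and call the result $\widehat\eta_n^{\,k}(\varphi)$.
The case $k=1$ is the regression behind the ensemble Kalman update. Higher
degrees were proposed in \cite{hodyss}.

\subsection{Fitted-law filter}

Let $F:\R^m\to\R^D$ be $L$-Lipschitz and let $\psi:\R^m\to[0,1]$ be measurable.
Draw $\omega\sim\gamma_m$, then a Bernoulli variable $S$ with mean
$\psi(\omega)$, and put $V=F(\omega)+Z$. Denote the law of $(S,V)$ by
$P_{F,\psi}$, and the set of all such laws by $\cC(m,D,L)$.

For $L\geq1$ and a tolerance $\delta\in(0,1/2)$, put $A=2mDL/\delta$. A
\emph{dictionary} is a finite set $\cD\subset\cC(m,D,L)$ such that every
$P_{F,\psi}\in\cC(m,D,L)$ with $\|\E F(\omega)\|\leq A$ is within total
variation distance $\delta$ of a member of $\cD$. We always use a smallest
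dictionary. It depends only on $(m,D,L,\delta)$.

Given $N'$ independent draws from any law $P$, with empirical law $P_{N'}$, the
\emph{minimum distance estimate} $\widehat P$ minimizes
$\max_E|Q(E)-P_{N'}(E)|$ over $Q\in\cD$. Here $E$ runs over the sets on which
the density of one member of $\cD$ exceeds that of another. It satisfies
\cite{yatracos,devroye}
\begin{equation}\label{eq:yatracos}
 \E\|\widehat P-P\|_{\TV}\leq3\min_{Q\in\cD}\|Q-P\|_{\TV}
 +C\sqrt{\log(2|\cD|)/N'}.
\end{equation}
Algorithm~\ref{alg:fit} fits a law to the unweighted ensemble and conditions
on the data afterwards. The EOTF of \cite{zhao} performs these two operations
in the opposite order.

\begin{algorithm}[t]
\caption{Fitted-law filter}\label{alg:fit}
\begin{algorithmic}[1]
\Require Ensemble $\{X^i_{1:n}\}_{i=1}^N$, observations $Y_{1:n}$, dictionary $\cD$
\For{$i=1,\ldots,N$}
 \State Sample the synthetic observations $Y^i_{1:n}$
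 \State \emph{Version (i):} sample $S^i\sim\mathrm{Bernoulli}(\varphi(X^i_n))$
 and set $V^i=Y^i_{1:n}/r$
 \State \emph{Version (ii):} set $S^i=0$ and $V^i=(X^i_n/\sigma,\,Y^i_{1:n-1}/r)$
\EndFor
\State Translate the $V$-component of each member of $\cD$ by $V^1$
\State Compute the minimum distance estimate $\widehat P$ from
$\{(S^i,V^i)\}_{i=2}^N$
\Ensure \emph{(i)} $\widehat\eta_n(\varphi)=\widehat P(S=1\mid V=Y_{1:n}/r)$, or
\emph{(ii)} $\widehat\eta_n=\Psi_n(\widehat\rho_n)$, where $\widehat\rho_n$ is
the conditional law of the state given $Y_{1:n-1}$ under $\widehat P$
\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}

Section~\ref{sec:hyp} lists the hypotheses. Section~\ref{sec:key} proves the
polynomial approximation, and Section~\ref{sec:moments} deduces that few
moments determine a weak signal seen through noise. Section~\ref{sec:cover}
passes to signals of any strength and bounds the size of the dictionary. The
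main result is in Section~\ref{sec:main}. The lower bound and the time-uniform
result follow it.

\subsection{Standing hypotheses}\label{sec:hyp}

Let $\Lambda\geq1$ and $\vartheta>0$ be constants.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=3.2em]
\item \textbf{Signal.} $X_0=T_0(\xi_0)$ with $\xi_0\sim\gamma_d$ and
$\Lip(T_0)\leq\Lambda$. In model \eqref{eq:M}, $\Lip(f)\leq\vartheta$. In model
\eqref{eq:D}, $\Lip(a)\leq\Lambda$, $\|b\|_{\mathrm{op}}\leq\Lambda$ and
\[
 \langle a(x)-a(x'),x-x'\rangle\leq(\log\vartheta)\|x-x'\|^2 .
\]
\item \textbf{Observations.} $\Lip(H)\leq\Lambda$.
\item \textbf{Contraction} (used only where stated). $\vartheta<1$.
\end{enumerate}
The last inequality of (A1) always holds with $\vartheta=e^\Lambda$. An example
satisfying all three conditions is $a(x)=-x+\frac12Q_1\tanh(x)$ and
$H(x)=|Q_2x|$, with dense orthogonal matrices $Q_1,Q_2$ and functions applied
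coordinatewise. Put
\[
 \Gamma_n=\sum_{j=0}^n\vartheta^j .
\]
Under (A3), $\Gamma_n\leq(1-\vartheta)^{-1}$. The dynamics enter only through
the following lemma, which is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:path}
Assume \textup{(A1)} and let $1/h$ be a positive integer. There are standard
Gaussian vectors $\xi_p$ of dimension at most $d/h$, each determined by the
signal noise on $(p-1,p]$, and a map $\Phi$ with
\[
 \|\Phi(x,\xi)-\Phi(x',\xi')\|\leq\vartheta\|x-x'\|+C\|\xi-\xi'\|,
\]
such that the chain $\widetilde X_0=X_0$,
$\widetilde X_p=\Phi(\widetilde X_{p-1},\xi_p)$ satisfies
$\E\|X_p-\widetilde X_p\|^2\leq C\Gamma_p^2dh$. The map
$\xi_{0:n}\mapsto\widetilde X_{0:n}$ is $C\Gamma_n$-Lipschitz. In model
\eqref{eq:M}, $\widetilde X=X$. The constants do not depend on $r$.
\end{lemma}

\subsection{Polynomial approximation of posterior expectations}\label{sec:key}

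The next bound contains no dimension, and it asks for no regularity of the
quantity being estimated.

\begin{lemma}\label{lem:key}
Let $U\in\R^D$ have Poincar\'e constant $\lambda$, and let $T$ be a square
integrable real variable. Let $V=U+Z$, with $Z$ independent of $(T,U)$. Write
$\Pi_kT$ for the $L^2$ projection of $T$ onto the polynomials of degree at most
$k$ in $V$. Then
\[
 \bigl\|\E[T\mid V]-\Pi_kT\bigr\|_2^2\leq\{4\lambda(k+1)\}^{k+1}\,\V[T].
\]
\end{lemma}

\begin{proof}
Put $\theta=\sqrt{\lambda(k+1)}$. The left side is at most $\V[T]$, so we may
assume $\theta\leq1/2$. We may also assume $\E T=0$. The residual
$e(V)=\E[T\mid V]-\Pi_kT$ is orthogonal to all polynomials of degree at most
$k$. For a function $v$, write $\bar v(x)=\E v(x+Z)$. Then
\begin{equation}\label{eq:dual}
 \|e(V)\|_2^2=\E[Te(V)]=\E[T\bar e(U)]\leq\|T\|_2\,\|\bar e(U)\|_2 .
\end{equation}

For almost every value $x_0$ of $U$ we have $e(x_0+\cdot)\in L^2(\gamma_D)$.
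Fixing one such $x_0$, the formula
$\bar e(x)=\E[e(x_0+Z)\exp\{\langle x-x_0,Z\rangle-\|x-x_0\|^2/2\}]$ shows that
$\bar e$ is smooth on $\R^D$. It also shows that the derivatives of $\bar e$ at
$x_0$ are the Hermite coefficients of $e(x_0+\cdot)$. Parseval's identity in
$Z$, applied given $U$, therefore yields
\begin{equation}\label{eq:parseval}
 \E[e(V)v(V)]=\sum_{j\geq0}\frac1{j!}\,
 \E\langle\nabla^j\bar e(U),\nabla^j\bar v(U)\rangle
 \qquad\text{whenever }v(V)\in L^2 .
\end{equation}
Let $M_j=\E\nabla^j\bar e(U)$ and define
\[
 \mathsf a_j=\frac{\|\nabla^j\bar e(U)\|_2}{\sqrt{j!}},\quad
 \mathsf b_j=\frac{\|M_j\|}{\sqrt{j!}},\quad
 \mathsf c_j=\frac{\|\nabla^j\bar e(U)-M_j\|_2}{\sqrt{j!}},\quad
 \mathsf A_j=\max_{i\leq j}\mathsf a_i .
\]
Taking $v=e$ in \eqref{eq:parseval} gives $\mathsf A_j\leq\|e(V)\|_2$ for all
$j$. The Poincar\'e inequality, summed over the entries of $\nabla^j\bar e$,
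gives
\begin{equation}\label{eq:fluct}
 \mathsf c_j\leq\sqrt{\lambda(j+1)}\,\mathsf a_{j+1}\leq\theta\mathsf A_{j+1},
 \qquad j\leq k .
\end{equation}

We bound $\mathsf b_j$ by orthogonality. Fix $j\leq k$. There is a polynomial
$\pi$ of degree at most $j$ with
\[
 \nabla^j\pi=M_j,\qquad \E\nabla^i\pi(U)=0\quad(i<j).
\]
To construct it, start from $\langle M_j,x^{\otimes j}\rangle/j!$ and, for
$i=j-1,\ldots,0$, subtract the homogeneous polynomial of degree $i$ that
centers the $i$th derivative. Applying the Poincar\'e inequality $j-i$ times,
\[
 \frac{\|\nabla^i\pi(U)\|_2}{\sqrt{i!}}
 \leq\lambda^{(j-i)/2}\sqrt{j!/i!}\;\mathsf b_j\leq\theta^{j-i}\mathsf b_j .
\]
The map $v\mapsto\bar v$ preserves the leading part of a polynomial, so
$\pi=\bar v$ for some polynomial $v$ of degree at most $j$. For this $v$,
\eqref{eq:parseval} reads
\[
 0=\mathsf b_j^2+\sum_{i<j}\frac1{i!}\,
 \E\langle\nabla^i\bar e(U)-M_i,\nabla^i\pi(U)\rangle .
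\]
By Cauchy--Schwarz and \eqref{eq:fluct},
\[
 \mathsf b_j\leq\sum_{i<j}\theta^{j-i}\mathsf c_i
 \leq\frac{\theta^2}{1-\theta}\,\mathsf A_j\leq\tfrac12\mathsf A_j .
\]
Hence $\mathsf a_j\leq\mathsf b_j+\mathsf c_j\leq\frac12\mathsf A_j+\theta\mathsf A_{j+1}$
for every $j\leq k$. The right side is nondecreasing in $j$, so it also bounds
$\mathsf A_j$. Thus $\mathsf A_j\leq2\theta\mathsf A_{j+1}$, and
\[
 \|\bar e(U)\|_2=\mathsf A_0\leq(2\theta)^{k+1}\|e(V)\|_2 .
\]
Inserting this in \eqref{eq:dual} completes the proof.
\end{proof}

\begin{proposition}[Regression filter]\label{prop:reg}
Under \textup{(A1)--(A2)}, there is $\lambda\leq C\Gamma_n^2/r^2$, with $C$
independent of $r$, such that for all $k,N\geq1$ and all measurable
$\varphi:\R^d\to[0,1]$,
\[
 \E|\widehat\eta_n^{\,k}(\varphi)-\eta_n(\varphi)|^2
 \leq2\{4\lambda(k+1)\}^{k+1}+C\,\frac{(nd+1)^k(1+\log N)}N .
\]
\end{proposition}

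\begin{proof}
By Lemma~\ref{lem:path}, $U=(H(X_p)/r)_{1\leq p\leq n}$ is an $L^2$ limit of
vectors with Poincar\'e constant $\lambda=C\Gamma_n^2/r^2$. The inequality
passes to the limit for compactly supported functions, and extends by cutoff.
By \cite[Theorem~11.3]{gyorfi}, for responses bounded by one, truncated least
squares on a linear space of dimension $M$ has mean squared error at most
$CM(1+\log N)/N$ plus eight times the squared approximation error. Clipping to
$[0,1]$ cannot increase the error. Apply Lemma~\ref{lem:key} to
$T=\varphi(X_n)$, whose variance is at most $1/4$.
\end{proof}

Thus, if $r^2\geq C\Gamma_n^2\log(2/\delta)$, accuracy $\delta$ is reached with
$(2nd)^{\cO(\log(2/\delta))}$ trajectories and arithmetic operations. The rest
of the analysis removes the condition on $r$ from the bound on the number of
trajectories, at the price of a larger exponent.

\subsection{Moment matching}\label{sec:moments}

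\begin{lemma}\label{lem:moments}
Let $k\geq1$ and $R\geq D+k$. Let $(U,\psi)$ and $(U',\psi')$ be random
elements of $\R^D\times[0,1]$. Suppose that $U$ and $U'$ have Poincar\'e
constant $1/\{16(k+1)\}$ and that $\|U\|_{2k},\|U'\|_{2k}\leq R$. Let $P$ be the
law of $(S,U+Z)$, where $S$ is Bernoulli with mean $\psi$ given $(U,\psi)$, and
define $P'$ likewise. Then
\[
 \|P-P'\|_{\TV}\leq2^{1-k}\sqrt D+R^{Ck}\Delta,\qquad
 \Delta:=\max_{|\alpha|\leq2k,\ \iota\in\{0,1\}}
 \bigl|\E[\psi^\iota U^\alpha]-\E[(\psi')^\iota(U')^\alpha]\bigr| .
\]
\end{lemma}

\begin{proof}
Primes refer to $(U',\psi')$. For $0<t\leq1$ put $V_t=\sqrt t\,U+Z$.

\emph{Step 1: the regressions are close.} Let $\phi(y)$ be the vector of the
monomials of degree at most $k$. There are at most $R^k$ of them. Let $T$ be
$\psi$ or a coordinate of $U$. Its projection on polynomials of degree at most
$k$ in $V_t$ is $q_t^T(V_t)$, where
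\[
 q_t^T=\langle\phi,\Sigma^{-1}z\rangle,\qquad
 \Sigma=\E[\phi(V_t)\phi(V_t)^\top],\qquad z=\E[T\phi(V_t)] .
\]
Each entry of $\Sigma$ and $z$ is a linear combination of the moments in the
definition of $\Delta$. The coefficients depend only on $t$, and their absolute
values sum to at most $(1+\sqrt{2k})^{2k}$. Hence
\[
 \|\Sigma\|+\|z\|\leq R^{Ck},\qquad
 \|\Sigma-\Sigma'\|+\|z-z'\|\leq R^{Ck}\Delta .
\]

To bound $\Sigma^{-1}$, take $q=\langle\phi,\nu\rangle$ and $x\in\R^D$. Expand
$q(y)=\sum_\alpha c_\alpha\mathrm{He}_\alpha(y-x)$ in monic Hermite
polynomials. Then $\E q(x+Z)^2\geq\max_\alpha c_\alpha^2$. Since
$\mathrm{He}_\alpha(y-x)=\E(y-x+\mathrm iZ)^\alpha$, the absolute values of its
monomial coefficients sum to at most $(1+\|x\|+\sqrt k)^k$. So
$\|\nu\|\leq R^{Ck}\max_\alpha|c_\alpha|$ when $\|x\|\leq2R$. The event
$\|U\|\leq2R$ has probability at least $1/2$, and therefore
$\Sigma\succeq R^{-Ck}I$. The same bounds hold with primes. From
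\[
 \Sigma^{-1}z-(\Sigma')^{-1}z'
 =\Sigma^{-1}(z-z')+\Sigma^{-1}(\Sigma'-\Sigma)(\Sigma')^{-1}z'
\]
we see that the two regression polynomials differ by at most $R^{Ck}\Delta$ in
$L^2(\law(V_t'))$. Lemma~\ref{lem:key} applies to $\sqrt t\,U$ and
$\sqrt t\,U'$ with $4\lambda(k+1)=1/4$, and $\V[T],\V[T']\leq1$. We obtain
\begin{equation}\label{eq:common}
 \begin{aligned}
 \|\E[T\mid V_t]-q^T_t(V_t)\|_2&\leq2^{-k-1},\\
 \|\E[T'\mid V'_t]-q^T_t(V'_t)\|_2&\leq2^{-k-1}+R^{Ck}\Delta .
 \end{aligned}
\end{equation}

\emph{Step 2: the two bridges have a common approximation.} Let $\mathbf P$
and $\mathbf P'$ be the laws of $(tU+B_t)_{t\leq1}$ and $(tU'+B_t)_{t\leq1}$.
Let $q_t$ be the drift with coordinates $q_t^{U_i}(\Xi_t/\sqrt t)$. It is square
integrable under both laws. Let $\mathbf Q_j$ be the law whose drift is the
projection of $q_t$ on the ball of radius $j$. Under $\mathbf P$, the variable
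$\Xi_t/\sqrt t$ is a copy of $V_t$. Pinsker's inequality, \eqref{eq:girsanov},
\eqref{eq:common} and dominated convergence give
\[
 \|\mathbf P-\mathbf P'\|_{\TV}
 \leq\limsup_{j\to\infty}\bigl\{\|\mathbf P-\mathbf Q_j\|_{\TV}
 +\|\mathbf P'-\mathbf Q_j\|_{\TV}\bigr\}
 \leq2^{-k-1}\sqrt D+R^{Ck}\Delta .
\]
The same bound holds for the terminal laws $\rho=\law(V_1)$ and
$\rho'=\law(V_1')$.

\emph{Step 3: the Bernoulli variables.} Let $s(y)=\E[\psi\mid V_1=y]$. Coupling
$\rho$ with $\rho'$ maximally, and then the Bernoulli variables, gives
\[
 \|P-P'\|_{\TV}\leq\|\rho-\rho'\|_{\TV}+\int|s-s'|\,\dd(\rho\wedge\rho') .
\]
The integral is at most
$\|s-q_1^\psi\|_{L^2(\rho)}+\|s'-q_1^\psi\|_{L^2(\rho')}$. By \eqref{eq:common},
this is at most $2^{-k}+R^{Ck}\Delta$.
\end{proof}

\subsection{Size of the dictionary}\label{sec:cover}

Lemma~\ref{lem:moments} needs a small Poincar\'e constant. We obtain one by
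conditioning on a slightly perturbed copy $w$ of the latent vector. The
perturbation also makes the conditional moments so smooth in $w$ that
quasi-polynomially many numbers describe them.

\begin{theorem}[Metric entropy]\label{thm:cover}
For $L\geq1$, $\delta\in(0,1/2)$ and $A=2mDL/\delta$, there is a dictionary with
\[
 \log|\cD|\leq\exp\{CL^2\log^4A\}.
\]
\end{theorem}

\begin{proof}
Put $k=\lceil3\log_2A\rceil$ and $\tau=1/\{16L^2(k+1)\}$. Consider pairs
$(F,\psi)$ with $\|\E F(\omega)\|\leq A$. For these,
$\|F(\omega)\|_{4k}\leq A+CL\sqrt{kD}$. We can therefore choose $R=A^C$ such
that $R\geq D+k$ and $\|F(\omega)\|_{4k}\leq R/2$.

Write $\omega=\sqrt{1-\tau}\,w+\sqrt\tau\,w'$ with independent
$w,w'\sim\gamma_m$. Given $w$, the vector $F(\omega)$ has Poincar\'e constant
$L^2\tau=1/\{16(k+1)\}$. By Markov's inequality,
$\E[\|F(\omega)\|^{2k}\mid w]\leq R^{2k}$ outside an event of probability
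$4^{-k}$. For two pairs $(F,\psi)$ and $(F',\psi')$, apply
Lemma~\ref{lem:moments} given $w$ and average. This yields
\begin{equation}\label{eq:avg}
 \begin{aligned}
 \|P_{F,\psi}-P_{F',\psi'}\|_{\TV}
 &\leq2\cdot4^{-k}+2^{1-k}\sqrt D+R^{Ck}\E\Delta(w)\\
 &\leq\delta/2+R^{Ck}\E\Delta(w),
 \end{aligned}
\end{equation}
where $\Delta(w)$ is the largest difference between the conditional moments.

There are at most $2R^{2k}$ functions $v=\psi^\iota F^\alpha$ with
$|\alpha|\leq2k$ and $\iota\in\{0,1\}$. Each has norm at most $R^{2k}$ in
$L^2(\gamma_m)$. Let $\hat v(\nu)$ be its coefficients in the orthonormal
Hermite basis $(\mathsf h_\nu)$. By Mehler's formula,
\[
 \E[v(\omega)\mid w]=\sum_\nu(1-\tau)^{|\nu|/2}\,\hat v(\nu)\,\mathsf h_\nu(w).
\]
Fix an integer $J$. Partition $[-R^{2k},R^{2k}]$ into intervals of length at
most $\upsilon=(m+1)^{-J/2}e^{-\tau J/2}$, using as few as possible. Put two
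pairs in the same class if, for all $\alpha$, $\iota$ and $|\nu|\leq J$, their
coefficients lie in the same interval. There are at most $(m+1)^J$ such
indices $\nu$. Within a class we thus have
\[
 \|\E[v(\omega)-v'(\omega)\mid w]\|_2\leq(1+2R^{2k})e^{-\tau J/2}.
\]
Summing over $v$, the last term of \eqref{eq:avg} is at most
$A^{Ck}e^{-\tau J/2}$. This is at most $\delta/2$ for
\[
 J=\lceil C\tau^{-1}k\log A\rceil\leq CL^2\log^3A .
\]
One representative of each nonempty class gives a dictionary, and
\[
 \log|\cD|\leq2R^{2k}(m+1)^J\log(3R^{2k}/\upsilon)\leq\exp\{CJ\log A\}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:learn}
Let $(S^i,V^i)$, $i\leq N$, be independent draws from a law $P$ that is within
total variation distance $\delta$ of some $P_{F,\psi}\in\cC(m,D,L)$. If
$N\geq\exp\{CL^2\log^4A\}$, the estimate $\widehat P$ of Algorithm~\ref{alg:fit}
satisfies $\E\|\widehat P-P\|_{\TV}\leq9\delta$.
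\end{corollary}

\begin{proof}
Under $P_{F,\psi}$ we have $\E\|V-\E F(\omega)\|\leq L\sqrt{2D}\leq\delta A$.
Hence $\|V^1-\E F(\omega)\|\leq A$ with probability at least $1-2\delta$. On
this event the translated dictionary has a member within $2\delta$ of $P$. By
\eqref{eq:yatracos} and Theorem~\ref{thm:cover}, the conditional expected error
is then at most $6\delta+\delta$.
\end{proof}

\subsection{Ensemble complexity}\label{sec:main}

We now come to the main result.

\begin{theorem}[Quasi-polynomial ensembles]\label{thm:main}
Assume \textup{(A1)--(A2)}. Let $n\geq1$, $\delta\in(0,1)$ and
\[
 N\geq\exp\bigl\{C\,\Gamma_n^2\log^4(2nd\,\Gamma_n/\delta)\bigr\}.
\]
Then Algorithm~\ref{alg:fit}, with the dictionaries specified in the proof, has
the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item In models \eqref{eq:D} and \eqref{eq:M}, for every measurable
$\varphi:\R^d\to[0,1]$,
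\[
 \E|\widehat\eta_n(\varphi)-\eta_n(\varphi)|^2\leq\delta^2 .
\]
\item In model \eqref{eq:M}, $\E\|\widehat\eta_n-\eta_n\|_{\TV}\leq\delta$.
\end{enumerate}
If \textup{(A3)} also holds, $N\geq\exp\{C\log^4(2nd/\delta)\}$ suffices.
\end{theorem}

\begin{proof}
(i) Let $P$ be the law of $(S,Y_{1:n}/r)$, where $S$ is Bernoulli with mean
$\varphi(X_n)$ given the signal. Then
$\eta_n(\varphi)=P(S=1\mid V=Y_{1:n}/r)$. With the notation of
Lemma~\ref{lem:path}, put
\[
 \omega=\xi_{0:n},\qquad F(\omega)=(H(\widetilde X_p)/r)_{1\leq p\leq n},\qquad
 \psi(\omega)=\E[\varphi(X_n)\mid\omega].
\]
After adding unused coordinates if necessary, $P_{F,\psi}\in\cC(m,D,L)$ with
$m=d+nd/h$, $D=nd_y$ and $L=C\Gamma_n$. Two Gaussian laws with identity
covariance and means $x,x'$ are within total variation distance
$\|x-x'\|/2$. Conditioning on $\xi_0$ and the signal noise, we get
\[
 \|P-P_{F,\psi}\|_{\TV}\leq C\Gamma_n\sqrt{ndh}.
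\]
Use the tolerance $\delta'=\delta^2/18$. The last bound is at most $\delta'$ for
$1/h=\lceil C\Gamma_n^2nd/\delta^4\rceil$, and then
$\log(2mDL/\delta')\leq C\log(2nd\,\Gamma_n/\delta)$. Corollary~\ref{cor:learn}
and \eqref{eq:cond} give
$\E|\widehat\eta_n(\varphi)-\eta_n(\varphi)|\leq18\delta'=\delta^2$. The error
is at most one, so its square obeys the same bound.

(ii) In model \eqref{eq:M},
\[
 (X_n/\sigma,\,Y_{1:n-1}/r)=F(\xi_{0:n-1})+(\xi_n,\zeta_{1:n-1}),\qquad
 F=\bigl(f(X_{n-1})/\sigma,\,(H(X_p)/r)_{1\leq p<n}\bigr).
\]
The map $F$ is $C\Gamma_n$-Lipschitz. Apply Corollary~\ref{cor:learn} with
$m=nd$, $D=d+(n-1)d_y$, $L=C\Gamma_n$ and tolerance $\delta/18$. The fitted law
of $(X_n,Y_{1:n-1})$ has expected error at most $\delta/2$. Append $Y_n$ to the
true and fitted laws through the known observation kernel. This does not
increase their distance. Their conditional laws given $Y_{1:n}$ are $\eta_n$
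and $\widehat\eta_n$, so \eqref{eq:cond} finishes the proof.
\end{proof}

For a single update the likelihood need not be Gaussian, and the update can be
carried out by entropic transport as in \cite{zhao}.

\begin{corollary}[Entropic transport update]
Let the predictor $\rho$ be the law of $\sigma\{F(\omega)+Z\}$, where
$F:\R^m\to\R^d$ is $L$-Lipschitz and $L\geq1$. Let the observation have any
known conditional density that is positive and bounded in the state, with
Bayes map $\Psi$. For $\delta\in(0,1)$, fit $\widehat\rho$ as in
Corollary~\ref{cor:learn}, with tolerance $\delta/27$, to
$N\geq\exp\{CL^2\log^4(2mdL/\delta)\}$ independent draws from $\rho$. For any
$\eps>0$, let $K^\eps$ be the conditional kernel of the quadratic entropic plan
from $\widehat\rho$ to $\Psi(\widehat\rho)$. Then
$\E\|\rho K^\eps-\Psi(\rho)\|_{\TV}\leq\delta$.
\end{corollary}

\begin{proof}
Since $\widehat\rho K^\eps=\Psi(\widehat\rho)$, the error is at most
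$\|\rho-\widehat\rho\|_{\TV}+\|\Psi(\widehat\rho)-\Psi(\rho)\|_{\TV}$. By
\eqref{eq:cond}, its mean is at most $3\E\|\rho-\widehat\rho\|_{\TV}\leq\delta$.
\end{proof}

\subsection{A lower bound}

Fix $a_0,\sigma_0,r>0$ and consider the dynamics of the first experiment in
\cite{zhao},
\begin{equation}\label{eq:ou}
 \dd X_t=-a_0X_t\,\dd t+\sigma_0\,\dd W_t,\qquad Y_1=X_1+r\zeta_1 .
\end{equation}
Let $\mathcal M_d$ be the set of initial laws with density $e^{-\mathcal V}$,
where $\frac12I\preceq\nabla^2\mathcal V\preceq\frac32I$. By Caffarelli's
theorem \cite{caffarelli}, each is a $\sqrt2$-Lipschitz image of $\gamma_d$.
These models are therefore of both types \eqref{eq:D} and \eqref{eq:M}, and
they satisfy (A1)--(A3) with constants independent of $d$.

\begin{theorem}[Lower bound]\label{thm:lower}
There are $c,\delta_0,d_0>0$, depending only on $(a_0,\sigma_0,r)$, such that
the following holds for $d\geq d_0$ and every ensemble method, even one that
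knows \eqref{eq:ou}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\varphi$ be the indicator that the first coordinate is positive. If
$1/d\leq\delta\leq\delta_0$ and $N\leq d^{\,c\log(1/\delta)}$, then
$\sup_{\mu_0\in\mathcal M_d}\E|\widehat\eta_1(\varphi)-\eta_1(\varphi)|^2>\delta^2$.
\item If $N\leq d^{\,c\log d}$, then
$\sup_{\mu_0\in\mathcal M_d}\E\|\widehat\eta_1-\eta_1\|_{\TV}\geq1/3$.
\end{enumerate}
\end{theorem}

The proof, given in Appendix~\ref{app:proofs}, hides a Hermite polynomial of
logarithmic degree in the initial law. It follows that neither part of
Theorem~\ref{thm:main} holds with $N$ polynomial in $d$ and $1/\delta$.

\subsection{Polynomial ensembles, uniformly in time}

Filters in high dimension are often judged by their mean squared error per
coordinate. For $\kappa\in(0,1)$, let $\mathrm{mmse}_p(\kappa)$ be the mean
squared error of the exact posterior mean of $H(X_p)$ given $Y_{1:p}$, when the
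noise variance of the last observation is raised from $r^2$ to
$r^2/(1-\kappa)$.

\begin{theorem}[Time-averaged error]\label{thm:poly}
Assume \textup{(A1)--(A3)}. Let $\kappa\in(0,1)$, let $\ell\geq1$ be an integer,
and let $N\geq(2\ell^2d)^{\ell+1}$. There is an ensemble method whose estimate
$\widehat H_p$ uses $Y_{1:p}$ and the ensemble up to time $p+\ell$, such that
\[
 \sup_{n\geq\ell}\ \frac1{nd}\sum_{p=1}^n
 \Bigl\{\E\|\widehat H_p-H(X_p)\|^2-\mathrm{mmse}_p(\kappa)\Bigr\}
 \leq\frac C{\kappa\ell}.
\]
\end{theorem}

For a fixed inflation and a fixed accuracy, $N$ is thus polynomial in $d$ and
independent of $n$. The proof, in Appendix~\ref{app:proofs}, combines Hermite
truncation with the mixture estimator of \cite{yang} and the mismatched
estimation identity of \cite{verdu,weissman}.

\section{Conclusion}

For Lipschitz models with additive Gaussian noise, over a fixed horizon or
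with contracting dynamics, the exponential ensemble size required by
importance weights does not reflect a lack of information. For one update of
model \eqref{eq:M}, in any class (A1)--(A2) that contains the examples
\eqref{eq:ou}, the ensemble size needed for total variation error $1/4$ lies
between $\exp\{c\log^2d\}$ and $\exp\{C\log^4d\}$.

Several questions are left open. The first is the gap between these two
exponents. The second concerns the arithmetic. The dictionary is far too large
to search, and we have an efficient fit only for weak observations. An
efficient method for the whole class may not exist, since related estimation
problems are believed to have computationally hard regimes \cite{barbier}.
Finally, our results say nothing about atypical observation records or
multiplicative noise, and for expanding dynamics the exponent in
Theorem~\ref{thm:main} grows geometrically with the horizon.

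\appendix
\section{Deferred proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:path}}

In model \eqref{eq:M}, take $\Phi(x,\xi)=f(x)+\sigma\xi$. In model
\eqref{eq:D}, let $\widetilde W$ be the piecewise linear interpolation of $W$
with mesh $h$. Let $\xi_p$ collect its increments on $[p-1,p]$, divided by
$\sqrt h$. Let $\widetilde X$ solve \eqref{eq:D} with $\widetilde W$ in place of
$W$, and let $\Phi$ be the solution map over one unit of time.

Two solutions $x,x'$ with drivers $w,w'$ satisfy
\[
 \frac{\dd}{\dd t}\|x-x'\|\leq(\log\vartheta)\|x-x'\|+\Lambda\|\dot w-\dot w'\|
\]
almost everywhere, and $\int_0^1\|\dot w-\dot w'\|\dd t\leq\|\xi-\xi'\|$.
Gronwall's inequality gives the bound on $\Phi$.

Similarly, $e=X-\widetilde X-b(W-\widetilde W)$ has derivative
$a(X)-a(\widetilde X)$, so
\[
 \frac{\dd}{\dd t}\|e\|\leq(\log\vartheta)\|e\|+\Lambda^2\|W-\widetilde W\| .
\]
We have $\E\|W_t-\widetilde W_t\|^2\leq dh$, and $e=X-\widetilde X$ at integer
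times. Thus $\|e_p\|_2\leq\vartheta\|e_{p-1}\|_2+C\sqrt{dh}$, which gives the
error bound.

In both models, two inputs give
$\|\widetilde X_p-\widetilde X'_p\|\leq C\sum_{j\leq p}\vartheta^{p-j}\|\xi_j-\xi_j'\|$.
Young's convolution inequality yields the Lipschitz constant $C\Gamma_n$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

\emph{A large family of bounded functions.} Let $k\leq m$ be odd. Let
$\mathcal H\subset L^2(\gamma_m)$ be the span of the Hermite polynomials of
degree $k$. Its dimension is at least $\binom mk$. For $q\in\mathcal H$,
hypercontractivity gives $\|q\|_4\leq3^{k/2}\|q\|_2$ \cite{bgl}, and H\"older's
inequality then gives $\|q\|_1\geq3^{-k}\|q\|_2$. By the Hahn--Banach theorem,
every element of $\mathcal H$ with norm at most $3^{-k}$ is the projection of a
function bounded by one. Passing to the odd part, we may take that function to
have mean zero. By a volume argument there is a finite family
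$(s_\theta)_{\theta\in\Theta}$ of such functions, with
$\log_2|\Theta|\geq\binom mk$, whose projections are $3^{-k}/2$-separated.

For a centered $s$ with $|s|\leq1$, put $\mathsf Ps(x)=\E s(x/2+\sqrt3Z/2)$. Let
$\mu_s$ have density $1+\frac14\mathsf Ps\in[\frac34,\frac54]$ with respect to the
standard Gaussian law. Gaussian integration by parts gives
$\|\nabla\mathsf Ps\|\leq1/\sqrt3$ and
$\|\nabla^2\mathsf Ps\|_{\mathrm{op}}\leq\sqrt2/3$. So the Hessian of
$\log(1+\frac14\mathsf Ps)$ has operator norm below $1/2$. Products of such
laws and standard Gaussian laws therefore belong to $\mathcal M_d$.

Let $\E_0$ refer to the standard Gaussian initial law, and let a bar denote
$\E_0[\,\cdot\mid Y_1]$. All $L^2$ norms below are under $\E_0$. Let
$\varrho_1,\varrho_2\in(0,1)$ be the coordinatewise correlations of $(X_0,X_1)$
and of $(X_1,Y_1)$. After standardization, $\mathsf P$ and the two successive
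conditional expectations multiply the degree $k$ component by $2^{-k}$,
$\varrho_1^k$ and $\varrho_2^k$.

One trajectory started from $\mu_s$ has relative entropy at most $\log(5/4)$
with respect to the Gaussian case. Suppose that $\theta$ is uniform on $\Theta$
and indexes such initial laws. By Fano's inequality,
\begin{equation}\label{eq:fano}
 \text{if }N+1\leq\tfrac12\tbinom mk,\text{ any guess of $\theta$ from the
 ensemble fails with probability at least }\tfrac12 .
\end{equation}

\emph{Part (i).} Take $m=d-1$, write $x=(x^{(1)},x')$, and use
$s(x)=\operatorname{sgn}(x^{(1)})s_\theta(x')$. Relative to the Gaussian case,
$X_1$ has density $1+\frac14u(x^{(1)})w_\theta(x')$. Here $|u|,|w_\theta|\leq1$,
and $u$ is strictly increasing and does not depend on $d$ or $\theta$. Bayes'
formula gives
\[
 \eta_1^\theta(\varphi)-\eta_1^{\theta'}(\varphi)
 =\frac{(\overline{\varphi u}-\bar\varphi\bar u)(\bar w_\theta-\bar w_{\theta'})}
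 {4(1+\frac14\bar u\bar w_\theta)(1+\frac14\bar u\bar w_{\theta'})}.
\]
The first factor in the numerator is a fixed positive function of the first
coordinate of $Y_1$. The second depends only on the other coordinates. Hence
the functions $\eta_1^\theta(\varphi)$ of the observation are
$c(\varrho_1\varrho_2/6)^k$-separated in $L^2$.

Given the ensemble and the auxiliary randomness, a method is also a function
of the observation. Choosing the nearest $\eta_1^\theta(\varphi)$ turns it into
a guess of $\theta$. The density of $Y_1$ relative to the Gaussian case is at
least $3/4$. Under the condition in \eqref{eq:fano}, the worst mean squared
error is therefore at least $c(\varrho_1\varrho_2/6)^{2k}$. Let $k$ be the
largest odd integer for which this exceeds $\delta^2$. For
$1/d\leq\delta\leq\delta_0$ we have $c\log(1/\delta)\leq k\leq C\log d$. Then
$\binom{d-1}k\geq4d^{k/2}$ for large $d$, which proves (i).

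\emph{Part (ii).} Take $m=\lfloor\sqrt d\rfloor$. Form $m$ blocks of $m$
coordinates, with initial laws $\mu_{s_{\theta_1}},\ldots,\mu_{s_{\theta_m}}$,
where the $\theta_j$ are independent and uniform on $\Theta$. The remaining
coordinates are standard Gaussian.

Consider one block, and let $v_\theta\in[\frac34,\frac54]$ be the density of
$X_1$ relative to the Gaussian case. The filter has relative density
$v_\theta/\bar v_\theta$. One minus the Hellinger affinity of two such filters
is
\[
 \mathsf H_{\theta,\theta'}(Y_1)=\tfrac12\,
 \E_0\Bigl[\bigl(\sqrt{v_\theta/\bar v_\theta}
 -\sqrt{v_{\theta'}/\bar v_{\theta'}}\,\bigr)^2\Bigm|Y_1\Bigr].
\]
Put $\chi=\log(v_\theta/v_{\theta'})$. All the densities are bounded above and
below, and the Gaussian pair $(X_1,Y_1)$ has maximal correlation $\varrho_2$.
Therefore
\[
 \E_0\mathsf H_{\theta,\theta'}
 \geq c\,\|\chi-\log(\bar v_\theta/\bar v_{\theta'})\|_2^2
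 \geq c\,\|\chi-\bar\chi\|_2^2\geq c(1-\varrho_2^2)\,\V_0[\chi].
\]
The difference $v_\theta-v_{\theta'}$ is centered, and
$(v_\theta-v_{\theta'})\chi\geq\frac45(v_\theta-v_{\theta'})^2$. By
Cauchy--Schwarz, $\V_0[\chi]\geq\frac{16}{25}\|v_\theta-v_{\theta'}\|_2^2$. Hence
\[
 \E_0\mathsf H_{\theta,\theta'}\geq c(\varrho_1/6)^{2k}
 \qquad(\theta\neq\theta').
\]

Now let $\theta'$ be a conditionally independent copy of $\theta$, given the
ensemble and $Y_1$. Write $\varpi$ for the law of $\theta$ given the ensemble
alone. Given the ensemble, the triple $(\theta,\theta',Y_1)$ has density
\[
 \frac{\bar v_\theta\,\bar v_{\theta'}}{\sum_{\theta''}\varpi(\theta'')\bar v_{\theta''}}
 \geq\frac9{20}
\]
with respect to $\varpi\otimes\varpi\otimes\law_0(Y_1)$. A draw from $\varpi$ is
a guess of $\theta$. Under the condition in \eqref{eq:fano}, we thus have
$\E\mathsf H_{\theta,\theta'}(Y_1)\geq c(\varrho_1/6)^{2k}$. Let $k$ be the
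largest odd integer with $(\varrho_1/6)^{2k}\geq m^{-1/2}$. Then $k$ is of order
$\log d$, so the condition holds for $N\leq d^{\,c\log d}$ and large $d$.

Let $\eta_1$ and $\eta_1'$ be the full filters for the parameters $(\theta_j)$
and $(\theta_j')$. The blocks are independent, affinities multiply, and total
variation is at least one minus the affinity. Hence
\[
 \E\|\eta_1-\eta_1'\|_{\TV}\geq1-(1-cm^{-1/2})^m\geq2/3
\]
for large $d$. The pairs $(\widehat\eta_1,\eta_1)$ and
$(\widehat\eta_1,\eta'_1)$ have the same law. The triangle inequality gives
$\E\|\widehat\eta_1-\eta_1\|_{\TV}\geq1/3$ on average over $(\theta_j)$, and
hence for some initial law. \qed

\subsection*{Proof of Theorem~\ref{thm:poly}}

Apply Lemma~\ref{lem:path} with $h=1/\ell$, and split time into the blocks
$I_j=\{j\ell+1,\ldots,(j+1)\ell\}$. Put
\[
 U^{(j)}=(H(X_p)/r)_{p\in I_j},\qquad V^{(j)}=(Y_p/r)_{p\in I_j},\qquad
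 \omega_j=(\xi_p)_{p\in I_j}.
\]
After adding unused coordinates, $\omega_j\sim\gamma_m$ with $m=\ell^2d$.

\emph{Step 1: a finite family of block models.} Restart the chain
$\widetilde X$ at time $j\ell$ from its mean. Let $F_j(\omega_j)$ be the
resulting values of $H/r$ on $I_j$. By (A3), $F_j$ is $C$-Lipschitz. The
Poincar\'e inequality gives
$\E\|\widetilde X_{j\ell}-\E\widetilde X_{j\ell}\|^2\leq Cd$, and the effect of
the restart decays geometrically. Hence
\[
 \E\|U^{(j)}-F_j(\omega_j)\|^2\leq C(d+\ell dh)\leq Cd .
\]
The Hermite coefficients of $F_j$ satisfy
$\sum_\nu|\nu|\,\|\hat F_j(\nu)\|^2=\E\|\nabla F_j\|^2\leq C\ell d$. Discarding
the degrees above $\ell$ thus costs at most $Cd$ in mean square.

Let $\mathcal Q$ be a $\sqrt d$-net, in $L^2(\gamma_m)$, of the centered
polynomial maps into $\R^{\ell d_y}$ with degree at most $\ell$ and norm at most
$C\sqrt{\ell d}$. We can take
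\[
 \log|\mathcal Q|\leq\ell d(m+1)^\ell\log(C\ell)\leq CN .
\]
Let $\hat u_j$ be the average of the copies of $U^{(j)}$ over the first $\ell$
trajectories. Its mean squared distance from $\E U^{(j)}$ is at most $Cd$. So
there is a deterministic $Q_j\in\mathcal Q$ with
\[
 \E\|U^{(j)}-\hat u_j-Q_j(\omega_j)\|^2\leq Cd .
\]

Let $P_j=\law(V^{(j)})$. Given $\hat u_j$, let $P_{j,Q}$ be the law of
$\hat u_j+Q(\omega_j)+Z$. Write $\mathcal I_j$ for the mutual information
between $V^{(j)}$ and the earlier blocks $V^{(<j)}$. Since $\omega_j$ is
independent of these blocks, joint convexity of relative entropy gives
\begin{equation}\label{eq:block}
 \mathcal I_j+\E\KL(P_j\Vert P_{j,Q_j})
 =\E\KL\bigl(\law(V^{(j)}\mid V^{(<j)})\,\big\Vert\,P_{j,Q_j}\bigr)\leq Cd .
\end{equation}

\emph{Step 2: estimation.} The other $N'=N-\ell$ trajectories, with their
synthetic observations, give independent draws from $P_j$. Put the uniform
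prior on $\{P_{j,Q}:Q\in\mathcal Q\}$. Following \cite{yang}, let $\widehat P_j$
be the average of the Bayesian predictive laws after $0,1,\ldots,N'$ draws.
Convexity and the chain rule give
\[
 \begin{aligned}
 \E\KL(P_j\Vert\widehat P_j)
 &\leq\frac1{N'+1}\,\E\KL\Bigl(P_j^{\otimes(N'+1)}\,\Big\Vert\,
 \frac1{|\mathcal Q|}\sum_QP_{j,Q}^{\otimes(N'+1)}\Bigr)\\
 &\leq\E\KL(P_j\Vert P_{j,Q_j})+\frac{\log|\mathcal Q|}{N'+1}.
 \end{aligned}
\]
The last term is at most $C$. Let $J=\lceil n/\ell\rceil\leq2n/\ell$. By
\eqref{eq:block},
\begin{equation}\label{eq:total}
 \E\KL\Bigl(\law(V^{(<J)})\,\Big\Vert\,\bigotimes_{j<J}\widehat P_j\Bigr)
 =\sum_{j<J}\bigl\{\mathcal I_j+\E\KL(P_j\Vert\widehat P_j)\bigr\}
 \leq\frac{Cnd}\ell .
\end{equation}

\emph{Step 3: the filter.} Each $\widehat P_j$ is the law of $\widehat U^{(j)}+Z$
for some square integrable $\widehat U^{(j)}$. Given the ensemble, regard
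independent blocks $\widehat U^{(j)}$ as a surrogate signal. Join the partial
sums of $Y_p/r$ by independent Brownian bridges. This produces the process
$\Xi$ of Section~\ref{sec:bridge}, with $u_t=H(X_p)/r$ on $(p-1,p]$. Let
$\beta_t$ be its drift, and let $\widehat\beta_t$ be the drift computed from the
same path under the surrogate. Define
\[
 \widehat H_p=\frac r\kappa\int_{p-\kappa}^p\widehat\beta_t\,\dd t .
\]
The bridges have the same law in both models. The relative entropy of the two
path laws on $[0,J\ell]$ is therefore the one in \eqref{eq:total}, and
\eqref{eq:girsanov} gives
\[
 \E\int_0^n\|\beta_t-\widehat\beta_t\|^2\dd t\leq Cnd/\ell .
\]
For $t=p-1+s$, the vector $r\beta_t$ is the posterior mean of $H(X_p)$ when the
last observation has variance $r^2/s$. Its mean squared error is at most
$\mathrm{mmse}_p(\kappa)$ for $s\geq1-\kappa$. Jensen's inequality and the
orthogonality of conditional expectation yield
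\[
 \E\|\widehat H_p-H(X_p)\|^2\leq\mathrm{mmse}_p(\kappa)
 +\frac{r^2}\kappa\,\E\int_{p-\kappa}^p\|\beta_t-\widehat\beta_t\|^2\dd t .
\]
Summing over $p\leq n$ proves the theorem. \qed

\end{document}
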